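# Locally Optimal Avoidance of Sparse Random Balls with a Target at Infinity: Synchronization up to Dimension Three, Chaos from Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid controller of Cheniouni, Berkane and Tayebi takes a robot around each spherical obstacle by a planar, locally shortest maneuver. We ask whether its routes are repeatable: do two robots released at different points of one world end up passing the same obstacles? We answer this for a target at infinity and a hard-core (Matérn I) random world of unit balls in $\mathbb R^n$, at any fixed, sufficiently small intensity. Almost surely, the lateral offset between the robots vanishes after finitely many maneuvers if $n=2$, decays exponentially without vanishing if $n=3$, and tends to infinity if $n\ge4$. We compute all Lyapunov exponents to first order in the intensity and show that exactly $\lfloor n/2\rfloor-1$ are positive. An initial error $\delta$ changes the sequence of avoided obstacles with probability $\Theta(\delta)$ if $n=2$, $\delta^{q+o(1)}$ if $n=3$, and one if $n\ge4$. The exponent $q$ tends to an explicit constant, about $0.418$, as the intensity tends to zero.

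## I. Introduction

### A. Motivation

A navigation law can be safe and convergent and still have unpredictable routes. If it amplifies small errors, a simulated mission says little about which obstacles the real vehicle will pass. If it suppresses them, missions are repeatable, but independent vehicles are funneled onto a common track.

The controller of Cheniouni, Berkane and Tayebi [1] has both tendencies. It releases every robot that avoids a ball on the same $(n-2)$-sphere, the rim of the ball as seen from the target. This erases the robot's distance from the axis of the obstacle. Since the maneuver is planar, it also preserves the robot's bearing around that axis, and so magnifies the other $n-2$ lateral components of an error. We determine which effect wins over many obstacles. The answer depends on the dimension, although every maneuver is two-dimensional.

### B. Related Work

Hybrid obstacle avoidance in $\mathbb R^n$ was developed in [2], [3], and shortest maneuvers around a ball were built into feedback laws in [4], [5], [1]. These works study safety, convergence to the target and path length. Random obstacle fields were used in [6] to study the speed of collision-free flight, and particles descending through random sphere packings were simulated in [7]. We know of no earlier result on the relative motion of two trajectories of the controller of [1].

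The closest rigorous results concern drainage networks. Ferrari, Landim and Thorisson [8] showed that the paths of a Poisson tree all coalesce in dimensions two and three, but not in higher dimensions; see [9] for a lattice model. Their paths jump to the *center* of each ball that they meet, so close paths merge exactly in every dimension, and the threshold is that of recurrence of a random walk. Here paths jump to the *rim*. For $n\ge3$ they almost surely never merge, and recurrence alone does not give synchronization. A second, local threshold has to be found. It turns out to lie between dimensions three and four as well.

Several of our tools come from the theory of random flows. Dimension-dependent stability is known for isotropic Brownian flows [10], [11]. Computing Lyapunov exponents from rotation invariance follows Newman [12]. The use of a root of the moment function to describe nearby trajectories follows Baxendale and Stroock [13]. A competition between projection and curvature also occurs for reflected Brownian motions [14], and our large-distance estimate uses Lamperti's method [15]. The theorems of these papers do not cover our setting. The maps here are discontinuous and have singular derivatives, and disjointness of the obstacles makes successive maps dependent.

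### C. Contributions and Organization of the Paper

For a target at infinity and a sufficiently sparse hard-core world of unit balls, we prove the following.

- **Lyapunov spectrum.** The exponents have explicit leading terms, and exactly $\lfloor n/2\rfloor-1$ are positive (Theorem 1). By *chaos* we mean the presence of a positive exponent.
- **Global behavior.** Two robots with any given distinct starting points almost surely synchronize if $n\le3$ and separate if $n\ge4$ (Theorem 2).
- **Repeatability.** We find the exponent of the probability that a small error changes the route for $n\le3$, and the asymptotic distance at which it does so for $n\ge4$ (Theorem 3).

None of these results depends on the gains or the admissible active ranges of the controller.

Section II fixes notation and Section III defines the model. Section IV states the main results. Section V gives consequences for distant finite targets, and an exact spectrum for layered worlds of any density. Section VI concludes. Proofs are in the Appendix.

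## II. Notations and Preliminaries

Let $n\ge2$ and $m=n-1$. A point of $\mathbb R^n$ is written $(y,t)$, with *lateral position* $y\in\mathbb R^m$ and *height* $t$. The open ball in $\mathbb R^m$ is $B(y,r)$, the volume of a set $U$ is $|U|$, and $\kappa_m=|B(0,1)|$. Constants $C$, and those in $O(\cdot)$, depend only on $n$. Constants $C'$ may also depend on the intensity and on fixed auxiliary parameters. We use the weight
$$h(r)=2\max\{r^{-1/2},r^{3/2}\},\qquad h(0)=\infty .$$
It satisfies $h\ge2$, $h(rs)\le h(r)h(s)$ and $|\ln r|\le2\ln h(r)$. Also $(\ln r)^2\le Ch(r)$, and $r^q\le h(r)$ for $q\in[-\frac12,\frac32]$.

Mecke's formula [16, Ch. 4] states that, for a Poisson process with intensity measure $\Lambda$ and a measurable $g\ge0$, the expected sum of $g$ over ordered $k$-tuples of distinct points is $\int g\,d\Lambda^k$. We also use the following fact.

**Fact 1.** *Let $(d_k)$ be a Markov chain and $\mathcal B$ a shift-invariant event. If $\inf_{d\in I}\mathbb P_d(\mathcal B)>0$, then $\mathcal B$ holds almost surely on the event that $d_k\in I$ infinitely often.*

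Indeed, $\mathbb P_{d_k}(\mathcal B)\to\mathbf 1_{\mathcal B}$ by Lévy's zero–one law.

## III. Problem Formulation

### A. The controller

Consider disjoint closed balls $\mathcal O_k$ and a target $x_d$. The *shadow* of $\mathcal O_k$ is the part of the free space that it hides from $x_d$. Its *axis* is the line through $x_d$ and its center. Its *active region* is the part of its shadow within distance $\bar r_k$ of it. Here $\bar r_k>0$ is smaller than the gap between $\mathcal O_k$ and any other obstacle meeting that shadow.

We take the Zeno-free implementation of the controller in [1, Proposition 1]. We use only the following two properties; see [1, Section IV and Appendices B–D].

- **(H1)** In the *motion-to-destination* mode, the robot moves straight toward $x_d$ until it enters an active region.
- **(H2)** If it enters that of $\mathcal O_k$ off the axis, it avoids $\mathcal O_k$ in the half-plane bounded by the axis that contains the entry point. It resumes the straight motion at the *exit point*, where the tangent from $x_d$ touches $\mathcal O_k$ in this half-plane.

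**Lemma 1.** *Let the robot be at $x$ in the motion-to-destination mode. Suppose that the segment $(x,x_d]$ is tangent to no obstacle and contains no center. Then the next obstacle avoided is the first one met by this segment, and the exit point is its tangency point in the half-plane containing $x$.*

*Proof.* See Appendix A.

Thus the exit points do not depend on the tuning. Now take unit balls, let $x_d=(0,D)$ and send $D\to\infty$. A robot moving upward at lateral position $y$ meets the ball centered at $(c,s)$ if $\|y-c\|<1$. It then exits at $(f_c(y),s)$, where
$$f_c(y)=c+\frac{y-c}{\min\{1,\|y-c\|\}}. \tag{1}$$
Disjoint balls cut disjoint chords on a vertical line, so they are met in the order of the heights of their centers. The motion toward a *target at infinity* is therefore defined by applying the maps (1) in that order. Proposition 1 justifies the limit.

### B. The random world

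Let $\Pi$ be a Poisson process of intensity $\nu$ in $\mathbb R^n$. A point of $\Pi$ is *isolated* if all other points are at distance greater than $2$. The obstacles are the closed unit balls centered at the isolated points. This is Matérn's first hard-core model [17], and the obstacles are pairwise disjoint, as [1] requires.

Two noninteracting robots start at deterministic points $(y,0)$ and $(y',0)$. To put them in the free space, we condition on a *clear launch*: $\Pi$ has no point in
$$\big(B(y,1)\cup B(y',1)\big)\times[-2,2].$$
The case $y'=y$ describes a single robot.

Let $Y_t(y)$ be the lateral position after the obstacles with center heights in $(0,t]$ have acted. The *offset* is $Z_t=Y_t(y')-Y_t(y)$. The *itinerary* of a robot is the sequence of obstacles that it avoids, that is, the successive values of the obstacle selector of [1]. The *split height* $S$ is the least center height of an obstacle in exactly one of the two itineraries, with $S=\infty$ if there is none.

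The problem is to determine the behavior of the Jacobian $DY_t(y)$, of $Z_t$, and of $S$.

Degenerate encounters can be ignored. Every lateral position reached is a function of finitely many points of $\Pi$. By Mecke's formula, almost surely no other point is at lateral distance exactly $0$ or $1$ from such a position, and all heights are distinct.

## IV. Main Results

Throughout this section the target is at infinity and $0<\nu<\nu_n$, where $\nu_n>0$ is a sufficiently small constant depending only on $n$. The intensity stays fixed as $t\to\infty$.

### A. A single maneuver

For $0<a=\|y-c\|<1$ and $u=(y-c)/a$,
$$Df_c(y)=a^{-1}(I-uu^\top). \tag{2}$$
Given a subspace $E\subset\mathbb R^m$ of dimension $j\le m-1$, write the factor by which (2) multiplies $j$-volume in $E$ as $G_j^{\,j}$. Define
$$\chi_j=\frac1{n-1}-\int_0^1\frac{x^{\,n-2-j}}{1+x}\,dx,\qquad 1\le j\le n-2. \tag{3}$$

**Lemma 2.** *Let $n\ge3$.*

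*i) If $c$ is uniform in $B(y,1)$, then $\mathbb E\,h(G_j)<\infty$ and $j\,\mathbb E\ln G_j=\chi_1+\dots+\chi_j$.*

*ii) $\chi_j>0$ if $2j\le n-2$, and $\chi_j<0$ otherwise.*

*iii) For all $y\ne y'$,*
$$\int_{B(y,1)\cup B(y',1)}h\!\left(\frac{\|f_c(y')-f_c(y)\|}{\|y'-y\|}\right)dc\le C .$$

*Proof.* See Appendix B.

The two terms of (3) measure the magnification and the erasure described in the Introduction. The first values of $\chi_1$ are as follows.

| $n$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\chi_1$ | $\frac12-\ln2$ | $\ln2-\frac23$ | $\frac34-\ln2$ | $\ln2-\frac{19}{30}$ |
| approximately | $-0.193$ | $0.026$ | $0.057$ | $0.060$ |

### B. Regeneration

In a hard-core world, successive encounters are dependent. We group them into cycles after which the world starts afresh.

Set $(y_0,y_0')=(y,y')$, $s_0=0$ and $U_i=B(y_i,1)\cup B(y_i',1)$. The $i$th *candidate* $(c_i,s_i)$ is the lowest point of $\Pi$ in $U_{i-1}\times(s_{i-1},\infty)$. Its *label* $b_i$ is $1$ if it is isolated and $0$ otherwise. If $b_i=1$, obtain $(y_i,y_i')$ by applying $f_{c_i}$ to both positions. If $b_i=0$, leave them unchanged. This reproduces the motion of Section III. Put
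$$N=\min\{i\ge1:s_{i+1}>s_i+4\},\qquad T=s_N+2 .$$
The first *cycle* consists of the first $N$ candidates and ends at height $T$. It is *simple* if $N=1$ and $b_1=1$. It is *splitting* if some $c_i$, $i\le N$, lies in exactly one of $B(y_{i-1},1)$ and $B(y_{i-1}',1)$. We write $\mathbb P_d,\mathbb E_d$ when $\|y'-y\|=d$.

**Lemma 3.** *For $n\ge2$ and every $d\ge0$, the following hold.*

*i) The point $c_1$ is uniform in $U_0$. For every measurable $F=F(c_1,b_1,\dots,c_k,b_k)\ge0$,*
$$\mathbb E_d[F;\,N\ge k]\le\frac{(4\nu)^{k-1}}{|U_0|}\sum_{b\in\{0,1\}^k}\int_{U_0}\!\cdots\!\int_{U_{k-1}}F\,dc_k\cdots dc_1, \tag{4}$$
*where each $U_i$ on the right is computed from $c_1,b_1,\dots,c_i,b_i$.*

*ii) $\mathbb P_d(\text{simple}\mid c_1,s_1)\ge1-C\nu\ge\frac12$. Moreover, $\mathbb E_d2^N\le C$, $\mathbb E_dT^2\le C'$, and $\tau:=\mathbb E_0T=(\nu\kappa_m)^{-1}+O(1)$.*

*iii) Given the first cycle, the motion above height $T$ has the law of a clear launch from $(y_N,y_N')$.*

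*Proof.* See Appendix C.

Let $0=T_0<T_1<\cdots$ be the ends of the successive cycles. By Euclidean invariance, $d_k=\|Z_{T_k}\|$ is a Markov chain.

Let $n\ge3$. For two distinct robots, let $\rho_i$ be the factor by which candidate $i$ multiplies their distance, and put $R=\prod_{i\le N}\rho_i=d_1/d_0$. For one robot and a $j$-dimensional subspace $E$, let $\rho_i$ instead be the $j$th root of the factor by which candidate $i$ multiplies volume in the current image of $E$. Put $R_j=\prod_{i\le N}\rho_i$. By rotation invariance, the law of $(R_j,T)$ does not depend on $E$. In both cases let $H=\prod_{i\le N}h(\rho_i)$. Finally, define
$$\mu=\mathbb E\ln R_1,\qquad M(q)=\mathbb E R_1^{\,q}.$$

**Lemma 4.** *Let $n\ge3$.*

*i) In both cases $\mathbb EH\le C$, uniformly in the starting points.*

*ii) $\mathbb E\ln R_j=\mathbb E\ln G_j+O(\nu)$, and $M(q)=\mathbb EG_1^{\,q}+O(\nu)$ uniformly for $q\in[-\frac12,\frac32]$.*

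*iii) As $d\downarrow0$, $R$ converges in law to $R_1$. Moreover $\mathbb E_d\ln R\to\mu$, $\mathbb E_dT\to\tau$, and $\mathbb E_dR^q\to M(q)$ for $q\in(-\frac12,\frac32)$.*

*iv) $\mathbb P_d(\text{splitting})\le Cd$.*

*Proof.* See Appendix D.

### C. Lyapunov spectrum

**Theorem 1.** *Let $n\ge3$ and $0<\nu<\nu_n$, and consider one robot in the model of Section III. Let $\sigma_1(t)\ge\dots\ge\sigma_{n-1}(t)$ be the singular values of $DY_t(y)$. Almost surely, $\sigma_{n-1}(t)=0$ from the first maneuver on, and*
$$\lim_{t\to\infty}\frac{\ln\sigma_j(t)}t=\lambda_j=\nu\kappa_{n-1}\chi_j+O(\nu^2),\qquad1\le j\le n-2,$$
*with deterministic $\lambda_j$. Exactly $\lfloor n/2\rfloor-1$ of these exponents are positive, and the others are negative.*

*Proof.* See Appendix E.

### D. Synchronization and repeatability

Theorem 1 concerns infinitesimal offsets. The next result holds for offsets of any size.

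**Theorem 2.** *Let $0<\nu<\nu_n$ and $y\ne y'$ in the model of Section III. The following hold almost surely.*

*i) If $n=2$, then $Z_t=0$ for all large $t$.*

*ii) If $n=3$, then $Z_t\neq0$ for all $t$, and $t^{-1}\ln\|Z_t\|\to\lambda_1<0$. The two itineraries coincide above some height.*

*iii) If $n\ge4$, then $\|Z_t\|\to\infty$. The two itineraries have only finitely many obstacles in common.*

*Proof.* See Appendix F.

Robots that eventually synchronize may first take different routes. To quantify this, note that for $n=3$ we have $G_1=|\sin\phi|/a$, where $\phi$ is a uniform angle and $a$ is independent with density $2a$ on $(0,1)$. Hence
$$M_0(q):=\mathbb EG_1^{\,q}=\frac2{2-q}\cdot\frac{\Gamma\big(\frac{1+q}2\big)}{\sqrt\pi\,\Gamma\big(1+\frac q2\big)} .$$
This function is strictly convex, with $M_0(0)=1$, $M_0'(0)=\frac12-\ln2<0$ and $M_0(1)=4/\pi>1$. So $M_0(q)=1$ has a unique root $q_0$ in $(0,1)$. Numerically, $q_0\approx0.418$.

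**Theorem 3.** *Fix $0<\nu<\nu_n$ in the model of Section III, and let $\delta=\|y'-y\|\downarrow0$.*

*i) If $n=2$, then $\mathbb P_\delta(S<\infty)=\Theta(\delta)$.*

*ii) If $n=3$, then $\mathbb P_\delta(S<\infty)=\delta^{\,q(\nu)+o(1)}$, where $q(\nu)=q_0+O(\nu)$.*

*iii) If $n\ge4$, then $S<\infty$ almost surely for every $\delta>0$, and $S/\ln(1/\delta)\to1/\lambda_1$ in probability.*

*Proof.* See Appendix G.

Dimension three is thus stable, but much less repeatable than dimension two. From dimension four on, each extra digit of initial accuracy extends the predictable part of the route by only about $(\ln10)/\lambda_1$.

## V. Finite Targets and Layered Worlds

### A. Finite targets

Take $x_d=(0,D)$. To obtain a finite world as in [1], discard the obstacles that contain $x_d$ or lie farther than $2D$ from it.

**Proposition 1.** *Let $0<\nu<\nu_n$, $y\ne y'$ and $k\ge1$. Almost surely, for all large $D$, the first $k$ obstacles avoided by each robot are those for the target at infinity, and their exit points converge as $D\to\infty$. Consequently, for fixed $\varepsilon>0$, with probability tending to one as $D\to\infty$:*

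- *if $n=2$, the robots leave some obstacle at the same point;*
- *if $n=3$, they leave some obstacle at points less than $\varepsilon$ apart;*
- *if $n\ge4$, their itineraries differ.*

*Proof.* See Appendix H.

### B. Layered worlds

The local threshold also occurs in dense worlds. Suppose that the centers lie on the hyperplanes of heights $3,6,9,\dots$. Let the layers be independent and identically distributed. Each is a locally finite family of disjoint balls of radii at most $1$, with a law invariant under lateral translations. Let $p>0$ be the fraction of its hyperplane that a layer covers. A ball of radius $r$ acts by the map (1), rescaled by $r$.

**Proposition 2.** *In such a world, with $n\ge3$ and the target at infinity, almost surely $t^{-1}\ln\sigma_j(t)\to p\chi_j/3$ for $1\le j\le n-2$. No smallness of $p$ is required.*

*Proof.* See Appendix H.

## VI. Conclusion

For a target at infinity in a sparse hard-core world, locally optimal avoidance forgets its initial condition in dimensions two and three, and is chaotic in every higher dimension. Since the exit points do not depend on the tuning, removing the instability requires a departure from (H1)–(H2).

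We have not computed $\nu_n$. Theorems 1–3 make no claim about dense isotropic packings or about the final approach to a finite target. It remains open whether correlations in a dense packing can reverse the small positive exponent in dimension four.

## Appendix

### A. Proof of Lemma 1

If the segment meets no obstacle, no further active region is entered. Otherwise let $\mathcal O_k$ be the first obstacle met. The robot enters its active region no later than it would reach $\partial\mathcal O_k$.

Suppose that some point $x'$ of the segment before $\mathcal O_k$ lies in the active region of another obstacle $\mathcal O_i$ ahead. Then the segment meets $\mathcal O_i$ after $\mathcal O_k$, so its first point $w$ on $\mathcal O_k$ lies in the shadow of $\mathcal O_i$. The distance to $\mathcal O_i$ is convex along the segment, hence decreasing until it vanishes. Therefore
$$\operatorname{dist}(x',\mathcal O_i)\ge\operatorname{dist}(w,\mathcal O_i)\ge\operatorname{dist}(\mathcal O_k,\mathcal O_i)>\bar r_i,$$
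a contradiction. Straight motion toward $x_d$ preserves each half-plane bounded by the axis, so (H2) gives the exit point. ∎

### B. Proof of Lemma 2

**Item i).** Let $w$ be the projection of $u$ onto $E^\perp$. The image under $I-uu^\top$ of an orthonormal basis of $E$ has Gram determinant $\|w\|^2$. Thus $G_j=\|w\|^{1/j}/a$.

Here $a$ has density $ma^{m-1}$ on $(0,1)$ and $u$ is uniform on the sphere. For a unit vector $e\in E^\perp$, we have $G_j^{3/2}\le a^{-3/2}$ and $G_j^{-1/2}\le|e^\top u|^{-1/2}$. Both bounds are integrable because $m\ge2$.

Next, $\mathbb E\ln(1/a)=1/m$, and $\|w\|^2$ has the beta law with parameters $(m-j)/2$ and $j/2$. With $\psi$ the digamma function,
$$j\,\mathbb E\ln G_j=\frac jm+\frac12\Big[\psi\Big(\frac{m-j}2\Big)-\psi\Big(\frac m2\Big)\Big].$$
The claim follows by telescoping with the identity
$$\frac12\Big[\psi\Big(\frac{l+1}2\Big)-\psi\Big(\frac l2\Big)\Big]=\int_0^1\frac{x^{l-1}}{1+x}\,dx .$$

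**Item ii).** Since $2\sqrt x<1+x<2$ on $(0,1)$, the last integral lies strictly between $1/(2l)$ and $1/(2l-1)$. Take $l=m-j$. Then $\chi_j>0$ if $m\le2l-1$, and $\chi_j<0$ if $m\ge2l$. These are the two stated cases.

**Item iii).** Let $\rho$ be the ratio in the integrand and $d=\|y'-y\|$. Write $y-c=au$ and $y'-c=a'u'$ with unit vectors $u,u'$. Put $\bar a=\max\{a,1\}$ and $\bar a'=\max\{a',1\}$. Then
$$d^2=(a-a')^2+aa'\|u-u'\|^2,\qquad \rho^2d^2=(\bar a-\bar a')^2+\bar a\bar a'\|u-u'\|^2 .$$
Hence $\rho^2\le\bar a\bar a'/(aa')$, which gives $2\rho^{3/2}\le(\bar a/a)^{3/2}+(\bar a'/a')^{3/2}$. This has a uniformly bounded integral, since $m>3/2$.

It remains to bound $\rho^{-1/2}$. If $d\ge4$, then $\rho\ge\frac12$, because each point moves by at most $1$. If $d<4$, then $aa'\le5$ on the domain. Let $\ell(c)$ be the distance from $c$ to the line through $y$ and $y'$. Computing the area of the triangle $cyy'$ in two ways gives
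$$\rho d\ge\|u-u'\|\ge\sin\angle(u,u')=\frac{d\,\ell(c)}{aa'} .$$
So $\rho\ge\ell(c)/5$, and $\ell^{-1/2}$ is integrable over a unit ball centered on the line. ∎

### C. Proof of Lemma 3

**Item i).** The first candidate is the lowest point in $U_0\times(2,\infty)$. So $c_1$ is uniform, and $s_1-2$ is exponential with rate $\nu|U_0|$. Given $(c_1,s_1)$, the other points form a Poisson process of intensity $\nu$ on a subset of $\mathbb R^n$.

Bound $F\mathbf 1_{N\ge k}$ by the sum of $F$ over *all* label sequences $b$ and all tuples of points $(c_i,s_i)_{2\le i\le k}$ with $c_i\in U_{i-1}$ and $0<s_i-s_{i-1}\le4$. For a fixed $b$, these conditions involve only the first candidate and the tuple. Mecke's formula gives (4), each height integral contributing a factor $4$.

**Item ii).** Compute $U_1$ with $b_1=1$. The cycle is simple if no other point lies within distance $2$ of $(c_1,s_1)$ or in $U_1\times(s_1,s_1+4]$. This region has volume at most $C$, which gives the first bound.

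Taking $F=1$ in (4) gives $\mathbb P_d(N\ge k)\le2(16\kappa_m\nu)^{k-1}$, so $\mathbb E_d2^N\le C$ for small $\nu$. The bounds on $T$ follow from $s_1+2\le T\le s_1+4N$.

**Item iii).** Let $\mathcal F_t$ be generated by the points of height at most $t$. The label $b_k$ depends only on points of height at most $s_k+2$. By induction, $s_k+2$ is a stopping time, at which the first $k$ candidates and labels are known.

The event $\{N=k\}$ is the intersection of an event in $\mathcal F_{s_k+2}$ with the event that $U_k\times(s_k+2,s_k+4]$ contains no point. Apply the strong Markov property at $s_k+2$ and then condition on $N=k$. The points above $T$, shifted down by $T$, form a Poisson process on the upper half-space with $U_k\times(0,2]$ removed. This is their law under a clear launch.

All later candidates have height greater than $T+2$, so their labels do not depend on points below $T$. Likewise, the motion after a clear launch does not depend on points of negative height. The two motions therefore have the same law. ∎

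### D. Proof of Lemma 4

**Item i).** Use (4) with $F=\prod_{i\le k}h(\rho_i)$, and integrate over $c_k,\dots,c_1$ in turn. Each integral is at most $C$: by Lemma 2 if $b_i=1$, and because $\rho_i=1$ if $b_i=0$. Thus $\mathbb E[H;N=k]\le C(C\nu)^{k-1}$. For small $\nu$,
$$\mathbb EH\le C,\qquad\mathbb E[H;N\ge2]\le C\nu. \tag{5}$$
The same integrals show inductively that no $\rho_i$ vanishes, almost surely, so all the ratios are defined.

**Item ii).** Compute $G_j$ from $c_1$, whatever its label. On a simple cycle, $R_j=G_j$. Lemmas 2(i) and 3(ii) give $\mathbb E[h(G_j);\text{not simple}]\le C\nu$.

On a cycle that is not simple, either $N\ge2$ and $h(R_j)\le H$, or $R_j=1$. So (5) and Lemma 3(ii) give $\mathbb E[h(R_j);\text{not simple}]\le C\nu$. The claim follows because $Ch(r)$ dominates $|\ln r|$ and $r^q$.

**Item iii).** Take $y'=y+de$ for a unit vector $e$. Couple all values of $d$ by deleting the points in the launch region from one Poisson process. Almost surely, the configuration for small $d$ equals that for $d=0$.

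The cycle for $d=0$ is determined in a bounded region and has no degenerate encounter. For small $d$, both robots therefore meet exactly its candidates, and $T$ is unchanged. The maps involved are smooth near the points where they are applied, so $R\to R_1$ almost surely. The bounds $\mathbb E_dh(R)\le C$ and $\mathbb E_dT^2\le C'$ give the uniform integrability needed for the expectations.

**Item iv).** In (4), let $F$ indicate that $c_k$ lies in exactly one of the two balls forming $U_{k-1}$. Their symmetric difference has volume at most
$$C\|y_{k-1}'-y_{k-1}\|\le Cd\prod_{i<k}h(\rho_i).$$
Integrating as in item i) gives $Cd(C\nu)^{k-1}$. Sum over $k$. ∎

### E. Proof of Theorem 1

Up to any finite height there are finitely many encounters, none degenerate. So $DY_t(y)$ exists and is the product of the corresponding matrices (2). Each of these is singular, which gives the claim about $\sigma_{n-1}$.

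Fix a $j$-dimensional subspace $E$. At the start of a cycle its image is determined by the past, and the law of $(R_j,T)$ does not depend on that image. By Lemma 3(iii), these pairs are independent and identically distributed over successive cycles. By the strong law, the logarithm of the volume factor of $DY_{T_k}(y)$ on $E$, divided by $T_k$, tends to
$$\Lambda_j:=\frac{j\,\mathbb E\ln R_j}\tau=\nu\kappa_m(\chi_1+\dots+\chi_j)+O(\nu^2).$$
The expansion uses Lemmas 2(i), 3(ii) and 4(ii).

Within cycle $k$, this logarithm changes by at most $2j\ln H_k$, where $H_k$ is the value of $H$ for that cycle. By (5) and Borel–Cantelli, $H_k\le k^2$ eventually. Since $T_k/k\to\tau$, the limit holds along all heights.

The product $\sigma_1\cdots\sigma_j$ is the norm of the $j$th exterior power of $DY_t(y)$. It is within a constant factor of the largest volume factor of a coordinate $j$-plane, so it also has growth rate $\Lambda_j$. Set $\lambda_j=\Lambda_j-\Lambda_{j-1}$, with $\Lambda_0=0$. For small $\nu$, Lemma 2(ii) gives the signs. Note that $\lambda_1=\mu/\tau$. ∎

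### F. Proof of Theorem 2

We control the chain $(d_k)$ at intermediate, large and small distances.

**Lemma 5.** *Let $0<\eta<L$. From every $d\ge\eta$, the chain reaches $(L,\infty)$ with probability bounded below. From every $d\le L$, it reaches $[0,\eta)$ with probability bounded below.*

*Proof.* We may assume $d\ge\eta$. Put $e=(y'-y)/d$ and $\beta=\min\{\eta,1\}/2$. An obstacle with lateral center $y+\beta e$ increases the distance by at least $\frac12$. One with lateral center $y-e/2$ changes it to $\max\{d-\frac12,0\}$.

Both centers are within $\frac12$ of $y$, and at distance at least $\beta$ from both robots. So there is $\zeta>0$, depending only on $\eta$, such that moving either center by at most $\zeta$ keeps it in $U_0$ and changes the resulting distance by at most $\beta/2$.

By Lemma 3, a simple cycle with $c_1$ in either prescribed $\zeta$-ball has probability at least $\zeta^m/4$. The first kind increases the distance by at least $\frac14$. The second decreases it by at least $\frac14$ or brings it below $\eta$. A bounded number of repetitions proves both claims. ∎

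Define
$$V(d)=\begin{cases}\sqrt{\max\{\ln d,0\}},&n\le3,\\ \min\{1,d^{-1/2}\},&n\ge4.\end{cases}$$
A cycle starting at distance $d$ is *confined* if $N\le d/3-3$.

**Lemma 6.** *There is $L_0\ge12$ such that, for $d\ge L_0$,*
$$\mathbb E_dV(d_1)\le V(d)-\mathbb P_d(\text{not confined}).$$

*Proof.* Let $W=Z_T-Z_0$. A candidate moves a robot by at most $1$. So a confined cycle, including its isolation tests and its final gap, is determined inside the disjoint cylinders $B(y,d/3)\times\mathbb R$ and $B(y',d/3)\times\mathbb R$. Each candidate then moves at most one robot, and $\|W\|\le d/3$.

Apply an orthogonal map $Q$ of $\mathbb R^m$ to each cylinder about its own axis, and fix the rest of space. This preserves the law of $\Pi$ and the event of confinement, on which it sends $W$ to $QW$. Hence the law of $W$ on that event is orthogonally invariant. Simple cycles with $c_1$ within $\frac12$ of a robot show that $\mathbb E_d[\|W\|^2;\text{confined}]\ge2^{-m-3}$.

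Let $g(z)=V(\|z\|)$. At $r=\|z\|>1$,
$$\Delta g\le-\tfrac14r^{-2}(\ln r)^{-3/2}\quad(m\le2),\qquad\Delta g=-\tfrac12\big(m-\tfrac52\big)r^{-5/2}\quad(m\ge3).$$
For large $d$, it follows that $\Delta g\le-d^{-3}$ on $B(Z_0,d/2)$. The mean value inequality for the superharmonic function $g(z)+\|z-Z_0\|^2/(2md^3)$ gives
$$\mathbb E_d[V(d_1)-V(d);\text{confined}]\le-\frac{2^{-m-3}}{2md^3}.$$
On the complementary event, use $V(d_1)\le1+d+2N$. Since $\mathbb E_d2^N\le C$, the quantity $\mathbb E_d[2+d+2N;\text{not confined}]$ is exponentially small in $d$. This proves the lemma. ∎

**Small distances, $n\ge3$.** Suppose that $q\in(-\frac12,\frac32)$ and $M(q)<1$. By Lemma 4(iii), there are $\eta,\theta\in(0,1)$ with $\mathbb E_dR^q\le\theta$ for $0<d\le\eta$. Let $K=\min\{k\ge0:d_k>\eta\}$. Then $d_{k\wedge K}^{\,q}$ is a supermartingale, and by induction
$$\mathbb E_\delta[d_k^{\,q};K\ge k]\le\theta^k\delta^q. \tag{6}$$
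Now $M(0)=1$, and $M'(0)=\mu$ has the sign of $\lambda_1$. For $n=3$ we may thus take $q>0$, and obtain
$$\mathbb P_\delta(K<\infty)\le(\delta/\eta)^q,\qquad d_k\to0\ \text{ a.s. on }\{K=\infty\}. \tag{7}$$
For $n\ge4$ we may take $q<0$, and obtain
$$\mathbb P_\delta(K>k)\le\theta^k(\eta/\delta)^{|q|}. \tag{8}$$

**Small distances, $n=2$.** Consider the first obstacle met by either robot. Unless its lateral center is within $\delta$ of $\{y-1,y,y+1\}$, both robots meet it on the same side and merge there. The exceptional set has length at most $6\delta$.

By (4), a cycle starting from $(y,y')$ has an exceptional first obstacle with probability at most $C\delta$. With probability at most $\frac12$ it contains no obstacle, and then the positions are unchanged. Summing a geometric series,
$$\mathbb P_\delta(\text{both robots meet the first obstacle and merge there})\ge1-C\delta. \tag{9}$$

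**Items i) and ii).** Let $\mathcal B=\{d_k=0\text{ eventually}\}$ for $n=2$, and $\mathcal B=\{d_k\to0\}$ for $n=3$. By (9) or (7), $\mathbb P_d(\mathcal B)\ge\frac12$ for small $d$. By Lemma 5, $\inf_{d\le L}\mathbb P_d(\mathcal B)>0$ for every $L$.

Start $V(d_k)$ at any fixed cycle and stop it when $d_k<L_0$. By Lemma 6 it is a nonnegative supermartingale, so it has a finite limit. Since $V(d)\to\infty$ as $d\to\infty$, the event $d_k\to\infty$ has probability zero. Fact 1, applied to $I=[0,L]$ for all integers $L$, gives $\mathbb P(\mathcal B)=1$. This proves item i).

For $n=3$, the offset never vanishes, by (5). The increments of $\ln d_k$ and of $T_k$ have bounded conditional variances. Since $d_k\to0$, their conditional means tend to $\mu$ and $\tau$ by Lemma 4(iii). The martingale strong law gives $k^{-1}\ln d_k\to\mu$ and $T_k/k\to\tau$. Within cycle $k$, $\ln\|Z_t\|$ changes by at most $2\ln H_k=o(k)$, as in Appendix E. Hence $t^{-1}\ln\|Z_t\|\to\mu/\tau=\lambda_1$.

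In particular $\sum_kd_k<\infty$. By Lemma 4(iv) and the conditional Borel–Cantelli lemma, only finitely many cycles are splitting. This proves item ii).

**Item iii).** By (8), $d_k>\eta$ infinitely often. For $L\ge L_0$, let $\mathcal B_L=\{d_k>L\text{ eventually}\}$. From $d\ge4L$, Lemma 6 and optional stopping bound the probability of ever entering $[0,L]$ by $V(d)/V(L)\le\frac12$. Lemma 5 then gives $\inf_{d\ge\eta}\mathbb P_d(\mathcal B_L)>0$. By Fact 1, each $\mathcal B_L$ has probability one, so $d_k\to\infty$.

Count the unconfined cycles from any fixed cycle until the chain next falls below $L_0$. By Lemma 6, their expected number is at most $\sup V=1$. Since $d_k\to\infty$, all but finitely many cycles are therefore confined. During a confined cycle starting at distance $d_k$, we have $\|Z_t\|\ge2d_k/3$. Thus $\|Z_t\|\to\infty$. A common obstacle requires an offset smaller than $2$, so there are only finitely many. ∎

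### G. Proof of Theorem 3

Call a cycle *decisive* if it is simple and $c_1$ lies in exactly one of the two balls forming $U_0$. Such a cycle contains an obstacle of exactly one itinerary. By Lemma 3,
$$\inf_{d\ge\eta}\mathbb P_d(\text{decisive})>0\qquad\text{for every }\eta>0. \tag{10}$$

**Item i).** The upper bound follows from (9). For $\delta\le2$, the symmetric difference has length $2\delta$ and $|U_0|\le4$. So the first cycle is decisive with probability at least $\delta/4$.

**Item ii).** The function $M$ is convex, with $M(0)=1$, $M'(0)<0$ and $M(1)=4/\pi+O(\nu)>1$. So there is $q(\nu)\in(0,1)$ with $M<1$ on $(0,q(\nu))$ and $M>1$ on $(q(\nu),1]$. Since $M=M_0+O(\nu)$ uniformly and $M_0'(q_0)>0$, we have $q(\nu)=q_0+O(\nu)$.

Let $0<q<q(\nu)$, and take $\eta,\theta,K$ as in (6). If $S<\infty$, then $K<\infty$ or some cycle before $K$ is splitting. Since $d_k\le d_k^{\,q}$ for $k<K$, Lemma 4(iv), (6) and (7) give
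$$\mathbb P_\delta(S<\infty)\le(\delta/\eta)^q+C\sum_{k\ge0}\mathbb E_\delta[d_k;K>k]\le C'\delta^q .$$

Now let $q(\nu)<q\le1$. Choose $A>1$ with $\mathbb E\min\{R_1,A\}^q>1$. By Lemma 4(iii), there is $\eta'>0$ such that $\mathbb E_d\min\{R,A\}^q\ge1$ for $0<d\le\eta'$. Let $K'=\min\{k:d_k>\eta'\}$.

For $d\le\eta'$ we have $\min\{dR,A\eta'\}\ge d\min\{R,A\}$. Hence $\min\{d_{k\wedge K'},A\eta'\}^q$ is a bounded submartingale. By Theorem 2 it tends to $0$ on $\{K'=\infty\}$. For $\delta\le\eta'$, it follows that
$$\delta^q\le(A\eta')^q\,\mathbb P_\delta(K'<\infty).$$
Applying (10) at cycle $K'$ gives $\mathbb P_\delta(S<\infty)\ge\delta^q/C'$. Let $q\to q(\nu)$ in both bounds.

**Item iii).** We first show that
$$\mathbb E_dS\le C'\big(1+\ln^+(1/d)\big)\qquad(d>0). \tag{11}$$
By (8), $\mathbb E_dK$ satisfies a bound of this form. Call each cycle that starts above $\eta$ a trial. By (10), the expected number of trials up to the first decisive one is at most $C'$. Given the past at the start of a trial, the expected number of cycles until the next trial is at most $C'$. This follows from the bound on $\mathbb E_dK$ and from $\mathbb E_d|\ln R|\le C$. Each cycle has conditional mean height at most $C'$, which proves (11).

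Put $\ell=\ln(1/\delta)$, fix $\alpha\in(0,1)$, and let $K_\alpha=\min\{k:d_k>\delta^\alpha\}$. Before $K_\alpha$, the increments of $\ln d_k$ and $T_k$ have conditional means $\mu+o(1)$ and $\tau+o(1)$, uniformly as $\delta\to0$. Their conditional variances are bounded. Doob's maximal inequality gives
$$\frac1\ell\max_{k\le K_\alpha\wedge(2\ell/\mu)}\big(|\ln d_k+\ell-k\mu|+|T_k-k\tau|\big)\to0$$
in probability. Therefore $K_\alpha/\ell\to(1-\alpha)/\mu$ and $T_{K_\alpha}/\ell\to(1-\alpha)/\lambda_1$ in probability.

By Lemma 4(iv), the probability that one of the first $K_\alpha\wedge(2\ell/\mu)$ cycles is splitting is at most $C'\ell\delta^\alpha$, which tends to $0$. Thus $S\ge T_{K_\alpha}$ with probability tending to one. On the other hand, (11) applied at cycle $K_\alpha$ and Markov's inequality give
$$\limsup_{\delta\to0}\mathbb P_\delta\big(S>T_{K_\alpha}+\sqrt\alpha\,\ell\big)\le C'\sqrt\alpha,$$
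with $C'$ independent of $\alpha$. Let $\alpha\to0$. ∎

### H. Proofs of Propositions 1 and 2

**Proposition 1.** Consider a unit ball with center $o\in\mathbb R^n$. Let $r=\|x_d-o\|$ and $v=(x_d-o)/r$. Let $u$ be the unit vector along the component of $x-o$ orthogonal to $v$. The exit point in Lemma 1 is
$$o+r^{-1}v+\sqrt{1-r^{-2}}\;u .$$
Suppose that $D\to\infty$ and that $x$ converges to a point off the vertical line through $o$. Then this exit point converges to the one given by (1).

We argue by induction on the number of maneuvers. Almost surely, the limiting vertical ray from the current point meets the interior of its next obstacle off the axis. Until then it stays at positive distance from all other obstacles except the one just left. For finite $D$, the segment to $x_d$ is tangent to that last ball at the exit point and does not meet it again. By local finiteness and Lemma 1, the next obstacle is the same for all large $D$, and its exit point converges.

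By Theorem 2, each listed event is almost surely witnessed by finitely many maneuvers of the limiting motion. For $n=2$, the witness is a common obstacle passed on the same side. Each event therefore holds for all large $D$ almost surely, and its probability tends to one. ∎

**Proposition 2.** By translation invariance, the intensity measure of the centers and radii in a layer has the form $dc\,\Lambda(dr)$. For fixed $y$ and $g\ge0$ supported in $B(0,1)$,
$$\mathbb E\sum_{(c,r)}g\Big(\frac{y-c}r\Big)=\int r^m\Lambda(dr)\int g(w)\,dw=\frac p{\kappa_m}\int g(w)\,dw .$$
At most one ball of the layer covers $y$. So $y$ is covered with probability $p$, and in that case $(y-c)/r$ is uniform in $B(0,1)$.

The robot's incoming position is independent of the layer. Hence the Jacobians of successive layers are independent and identically distributed. Each is the identity with probability $1-p$, and otherwise has the rotation-invariant law (2) with a uniform center. By Lemma 2(i), the logarithmic $j$-volume factor per layer has mean $p(\chi_1+\dots+\chi_j)$. The strong law and the exterior-power argument of Appendix E complete the proof. ∎
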